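# Uncoded and Most-Popular Caching Are Order-Optimal in Reciprocal Unicast Networks with Common Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-tier heterogeneous network (Hetnet) with disjoint pico cells, storing the most popular files minimizes air time among uncoded schemes. We ask how much of this survives when cells overlap, the backhaul has several hops, and caches may hold arbitrary functions of the library. We consider any network of reciprocal point-to-point links in which nodes may relay, requests are served separately, and files may be split. First, if all users share one popularity distribution, every storage code can be replaced by an uncoded placement with the same cache sizes and at most 11 times the load on each link. Second, if users share only the ranking of the files, a layered form of most-popular caching needs at most 8 times the cache and 44 times the load. Finally, if local demands are mixtures of $J$ popularity distributions and the uncoded scheme gets $\alpha\ge1$ times the cache, the worst-case gain of coding is $\Theta(1+\log J/\log(2\alpha))$. None of these bounds depends on the number of stations, the number of files, the link rates or the interference constraints.

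## I. Introduction

Small base stations (BSs) with wireless backhaul spend the same air time on fetching files and on delivering them. Caches reduce the fetching. Building on the capacity analysis in [2], Cui, Lai, Hanly and Whiting [1] minimized the total air time of a macro cell with disjoint pico cells. In their solution, each pico BS stores the most popular files and users associate by a threshold rule.

The problem changes once a request can draw on several caches. Uncoded placement is then NP-hard, and coding within each file can help [3], [4]. For metric access costs, Baev, Rajaraman and Swamy [5] approximate the best *uncoded* placement within a constant factor. A cache can also store combinations of different files, however. Acharya, Kumar and Cadambe show that this can reduce latency, under both uniform [6] and location-dependent [7] demand. In the related problem of multi-source multicast in undirected networks, Braverman and He [8] obtain an unbounded coding gain from locally decodable codes, and an upper bound logarithmic in the number of nodes. These results leave open whether simple caching remains near-optimal as a network grows.

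We show that it does, because of two features of the model in [1]: the BSs are joined by a backhaul, and the users agree on what is popular. For networks of reciprocal point-to-point links with separately served requests, we prove three results against arbitrary, possibly nonlinear, storage codes.

- With identical popularity, uncoded caching loses a factor of at most 11 on each link, with no extra cache (Theorem 1).
- With an identical ranking, layered most-popular caching is within constant factors in cache size and load (Theorem 2).
- With $J$ popularity profiles and $\alpha$ times the cache, the worst-case loss of uncoded caching is $\Theta(1+\log J/\log(2\alpha))$ (Theorem 3).

Thus the worst-case value of coding is set by the diversity of demand. To our knowledge, no bound independent of both the network size and the library size was known for general topologies.

As in [1], a transmission serves one request and has one receiver. Our results do not cover coded broadcasting [9] or network coding across requests [10], both of which give further gains in other models. The constants are not optimized.

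Several tools are borrowed. Conditioning successively on decoded files comes from multilevel diversity coding [11]. Greedy clustering with a fallback to the nearest cluster comes from facility location [12], and randomly shifted geometric scales from hierarchical clustering [13]. We also adapt the random partitions of [14], [15]. The lower bound in Theorem 3 uses the Hadamard code, following the idea of [8].

## II. System Model

The network is a finite connected graph $(\mathcal V,\mathcal E)$. Its nodes are the macro BS, numbered $0$, the small BSs and the user locations. Its links are the access and backhaul links.

The files $X_1,\dots,X_N$ are independent uniform bit strings of equal length. Entropies and message sizes are measured in files. Node $v$ stores an arbitrary function $Z_v$ of the library, with $H(Z_v)\le C_v$. The macro BS stores everything, so $C_0=N$. For $S\subseteq\mathcal V$, write $Z_S=(Z_v)_{v\in S}$. For a numerical vector $x$, write $x(S)=\sum_{v\in S}x_v$.

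Node $u$ requests file $n$ at rate $q_{u,n}$. The demand has *$J$ profiles* if
$$q_{u,n}=\sum_{j=1}^J\lambda_{u,j}\,p_{j,n},$$
where $\lambda_{u,j}\ge0$ and each $(p_{j,n})_n$ is a probability distribution. Every demand has this form with $J\le\min\{|\mathcal V|,N\}$. The case $J=1$, written $q_{u,n}=\lambda_up_n$, is *identical popularity*. The demand has an *identical ranking* if $q_{u,1}\ge\dots\ge q_{u,N}$ for every $u$.

A request $(u,n)$ is served by a fixed finite sequence of fixed-length messages. Each message crosses one link. It is a function of the sender's cache and of the messages that the sender has received for this request. At the end, $u$ must recover $X_n$ without error. Let $\ell_e(u,n)$ be the total size of the messages on link $e$, in both directions. The load of $e$ is
$$y_e=\sum_{u,n}q_{u,n}\,\ell_e(u,n).$$

Carrying the loads takes air time $T(\mathbf y)$, where $T$ is finite, nondecreasing, convex and positively homogeneous. *Reciprocity* is the assumption that $T$ depends only on these two-way totals. Time sharing among any collection of compatible link sets that covers all links gives such a function. With finitely many locations $\xi$, the model of [1] is
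$$T(\mathbf y)=\frac1W\Big(\sum_\xi\frac{y_{0\xi}}{R_0(\xi)}+\sum_l\frac{y_{0l}}{B_l}+\max_l\sum_\xi\frac{y_{l\xi}}{R_l(\xi)}\Big).\tag{1}$$
Here $W$ is the bandwidth, and $R_0$, $R_l$ and $B_l$ are the macro, pico and backhaul rates.

**Remark 1 (Relaying by users).** Every node may relay in this model. Suppose that users have no caches and are adjacent only to BSs. Suppose also that any two BSs covering a common user are linked, and that moving traffic from the two access links to this backhaul link never increases $T$. Then paths through users can be shortened, and the uncoded schemes below use access links only as a final downlink hop. In (1), this condition follows from the assumption $R_0(\xi)<B_l$ of [1].

## III. Problem Formulation

**Problem 1 (Arbitrary codes).** Find $\tau^*(\mathbf C)$, the infimum of $T(\mathbf y)$ over all file lengths, cache contents and delivery protocols.

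A *configuration* consists of sets $F_1,\dots,F_N\subseteq\mathcal V$, each containing $0$, and a simple path from $F_n$ to $u$ for each $(u,n)$. The nodes of $F_n$ store file $n$. The configuration is *most-popular* if $F_1\supseteq\dots\supseteq F_N$, so that every node stores an initial segment of the library.

An *uncoded scheme* is a probability distribution on configurations. All files are cut into layers in these proportions, and each layer follows its own configuration. Cache use and loads are the corresponding averages. A *layered most-popular scheme* uses only most-popular configurations.

**Problem 2 (Uncoded caching).** Find $\tau_U(\mathbf C)$, the minimum of $T(\mathbf y)$ over uncoded schemes that use at most $C_v$ at each $v\ne0$. Define $\tau_P(\mathbf C)$ likewise for layered most-popular schemes.

We have $\tau^*\le\tau_U\le\tau_P$. Irrational proportions can be rounded down, with the small remainder served by the macro BS.

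To compare the two problems, we price the resources. Give link $e$ a price $\pi_e>0$ and cache $v\ne0$ a price $\mu_v>0$, and set $\mu_0=0$. Let $d$ be the shortest-path metric of $\pi$, and let $\mathcal B(u,r)$ be its closed balls.

**Problem 3 (Priced problem).** Find
$$V_U=\min_{F_1,\dots,F_N\ni0}\ \sum_n\Big(\mu(F_n)+\sum_uq_{u,n}\,d(u,F_n)\Big).$$
Let $V_P$ be the same minimum subject to $F_1\supseteq\dots\supseteq F_N$.

From now on, fix a scheme for Problem 1 with loads $\mathbf y$, and define
$$h_n(S)=H(X_n\mid Z_S),\qquad c_n(u)=\int_0^\infty h_n(\mathcal B(u,r))\,dr,\qquad Q=\sum_{u,n}q_{u,n}c_n(u).$$
The integrals are finite, since $h_n(S)=0$ whenever $0\in S$.

**Lemma 1.**

(a) $Q\le\pi\cdot\mathbf y$.

(b) Suppose that $V_U\le\alpha\,\mu\cdot\mathbf C+KQ$ for all prices, where $\alpha,K>0$. Then some uncoded scheme has cache use at most $\alpha\mathbf C$ and loads at most $K\mathbf y$. The same holds for $V_P$ and layered most-popular schemes.

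*Proof:* See Appendix A.

## IV. Optimality Properties

### A. Common Popularity

A family of nonempty sets is *laminar* if any two members are disjoint or nested. The first lemma limits how often a code can reuse storage on such a family.

**Lemma 2.** Let $\mathcal H$ be a laminar family on $\mathcal V$. For each $n$, let $\mathcal A_n\subseteq\mathcal H$ consist of pairwise disjoint sets. Then, for every $S\subseteq\mathcal V$,
$$\sum_n\sum_{A\in\mathcal A_n}I(X_n;Z_{A\cap S})\le C(S).$$

The next lemma turns this bound into a placement. Put $S_t=\{v:\mu_v>t\}$, so that $\mu\cdot x=\int_0^\infty x(S_t)\,dt$.

**Lemma 3.** Let $\mathcal H$ be laminar.

(a) Given numbers $a(A)\ge0$, there is $x\ge0$ with $x(A)\ge a(A)$ for all $A\in\mathcal H$ and with the following property. For each $t\ge0$, $x(S_t)$ equals the sum of $a(A)$ over some pairwise disjoint members of $\mathcal H$ contained in $S_t$. If $a\equiv1$, then $x$ is $\{0,1\}$-valued.

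(b) Given $x\ge0$, there is a random set $F\ni0$ with $\mathbb E\mu(F)\le\mu\cdot x$ and $\Pr(F\cap A=\emptyset)\le(1-x(A))^+$ for all $A\in\mathcal H$.

Balls do not form a laminar family. However, one laminar family can replace all balls if they are judged by a single criterion. Common popularity supplies such a criterion.

**Lemma 4.** Let $m$ be a real set function on $\mathcal V$ that is nonincreasing under inclusion. Let $r_i=4^{i+\theta}$ for $i\in\mathbb Z$, where $\theta\in[0,1)$. There is a laminar family $\mathcal H$ such that, for every $u$ and $i$, some $A\in\mathcal H$ satisfies
$$A\subseteq\mathcal B(u,5r_i)\qquad\text{and}\qquad m(A)\le m(\mathcal B(u,r_i)).$$

*Proof of Lemmas 2–4:* See Appendix B.

**Theorem 1.** Assume identical popularity. For every scheme with cache sizes $\mathbf C$ and loads $\mathbf y$, there is an uncoded scheme with cache sizes $\mathbf C$ and loads at most $11\mathbf y$. Hence
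$$\tau^*(\mathbf C)\le\tau_U(\mathbf C)\le11\,\tau^*(\mathbf C).$$

**Theorem 2.** Assume an identical ranking. For every scheme with cache sizes $\mathbf C$ and loads $\mathbf y$, there is a layered most-popular scheme with cache sizes $8\mathbf C$ and loads at most $44\mathbf y$. Hence
$$\tau_P(8\mathbf C)\le44\,\tau^*(\mathbf C).$$

*Proof of Theorems 1 and 2:* See Appendix C.

**Remark 2 (Structure).** Theorem 2 allows, for example, a different Zipf exponent at every location. Association in Problem 3 is to the nearest copy in the price metric. In (1), price macro time at $1$ and the time of pico BS $l$ at $\rho_l$. Let $s\in\{0,1\}$ indicate whether this BS stores the requested file. The route through it is then cheaper exactly when
$$\frac{\rho_l}{R_l(\xi)}+\frac{1-s}{B_l}<\frac1{R_0(\xi)},$$
which is the threshold rule of [1].

### B. Impact of Demand Diversity and Cache Size

With several profiles, a cluster of caches that suits one profile may be useless to another. The next theorem determines the resulting loss, and how much of it extra storage removes. For $J\ge1$ and $\alpha\ge1$, define
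$$G(J,\alpha)=1+\frac{\ln J}{\ln(2\alpha)}.$$

**Theorem 3.** There is an absolute constant $K$ such that the following hold for all $J$ and $\alpha\ge1$.

(a) Suppose the demand has $J$ profiles. For every scheme with cache sizes $\mathbf C$ and loads $\mathbf y$, there is an uncoded scheme with cache sizes $\alpha\mathbf C$ and loads at most $K\,G(J,\alpha)\,\mathbf y$.

(b) Some network with at most $J$ profiles satisfies
$$\tau_U(\alpha\mathbf C)\ge K^{-1}G(J,\alpha)\,\tau^*(\mathbf C)>0.$$
The same lower bound holds for schemes that code each file separately.

*Proof:* See Appendices D and E.

At equal cache sizes, the worst-case gain of coding is therefore $\Theta(1+\log J)$. For $0<\epsilon\le1$, multiplying the caches by $J^\epsilon$ reduces it to $O(1/\epsilon)$.

The theorems also give a computable estimate of $\tau^*$. Choose $x_{v,n}\in[0,1]$ with $\sum_nx_{v,n}\le C_v$. For each $(u,n)$, choose a unit flow into $u$ in which node $v$ supplies at most $x_{v,n}$. Let $\tau_F(\mathbf C)$ be the minimum resulting air time. This is a convex program with polynomially many variables, and a linear program for (1).

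**Corollary 1.** We have $\tau^*\le\tau_F\le K\,G(J,1)\,\tau^*$. Under identical popularity, $\tau_F\le11\tau^*$.

*Proof:* Every uncoded scheme gives feasible flows, so $\tau_F\le\tau_U$. Conversely, encode each file with a maximum distance separable code and give the nodes disjoint sets of symbols. As the number of symbols grows, this realizes any feasible flows, with rounding remainders supplied by the macro BS. Hence $\tau^*\le\tau_F$. ∎

## V. Numerical Examples

In both examples, one link is active at a time. A file takes time $M\ge2$ on a macro link and time $1$ on any other link.

**The role of the backhaul.** Take the cycle of three picos and three users from [4], with one user between each pair of picos. Each pico stores one file, there are two equally popular files, and each user requests at rate $1$. Every node is linked to the macro BS.

Split each file into halves, and store the two halves and their sum at the three picos. This gives air time $3$, which is optimal. In an uncoded placement, a bit has on average at most $3/2$ copies at the picos. A bit with $k$ copies is out of direct reach for at least $2-k$ users.

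Without pico-to-pico links or relaying by users, the uncoded air time is thus at least $M/2$, and the loss is unbounded. With pico-to-pico links, a bit with $k$ copies costs at least $5-k$, with equality for $k=1,2$. Hence $\tau_U=7/2$ for every $M$.

**Extra cache is needed in Theorem 2.** Take two linked picos with unit caches, both linked to the macro BS. Pico 1 requests files 1 and 2 at rates $1$ and $1/M$. Storing file $n$ at pico $n$ gives air time $1/M$.

Now consider a layered most-popular scheme with caches of size $\alpha$. Pico 1 stores fractions $x_1,x_2$ with $x_1+x_2\le\alpha$, and pico 2 stores a fraction $z\le\alpha/2$ of file 2. The air time is at least
$$(1-x_1)+(1-x_2-z)\ge2-\tfrac32\alpha.$$
For $\alpha<4/3$, the loss is unbounded as $M$ grows.

## Appendix A: Proof of Lemma 1

(a) Fix $(u,n)$ and a set $S\ni u$. Together, $Z_S$ and the messages entering $S$ determine all messages sent by nodes of $S$, and hence determine $X_n$. So the links between $S$ and its complement carry at least $h_n(S)$.

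A link $e=\{v,w\}$ crosses the boundary of $\mathcal B(u,r)$ for $r$ in an interval of length $|d(u,v)-d(u,w)|\le\pi_e$. Integrating over $r$ gives $c_n(u)\le\sum_e\pi_e\ell_e(u,n)$. Multiply by $q_{u,n}$ and sum.

(b) Consider the pairs (cache sizes, loads) that dominate the pair of some uncoded scheme. They form a closed, convex, upward-closed set. If $(\alpha\mathbf C,K\mathbf y)$ lies outside it, a hyperplane with nonnegative normal $(\mu,\pi)$ separates the two strictly. There are finitely many configurations, so the normal can be perturbed to be positive. Then
$$V_U>\alpha\,\mu\cdot\mathbf C+K\,\pi\cdot\mathbf y\ge\alpha\,\mu\cdot\mathbf C+KQ,$$
a contradiction. The proof for $V_P$ is the same. ∎

## Appendix B: Proofs of Lemmas 2–4

**Lemma 2.** Replace $Z_v$ by a constant for $v\notin S$. It then suffices to bound the sum by $\sum_vH(Z_v)$ when $S=\mathcal V$. Add $\mathcal V$ to $\mathcal H$.

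For $A\in\mathcal H$, let $U(A)$ be the set of files $n$ for which some member of $\mathcal A_n$ lies in $A$. Let $\Phi(A)$ be the sum of $I(X_n;Z_{A'})$ over all $n$ and all $A'\in\mathcal A_n$ with $A'\subseteq A$. We prove by induction on $|A|$ that
$$\sum_{v\in A}H(Z_v)\ge\Phi(A)+H(Z_A\mid X_{U(A)}).\tag{2}$$

Let $A_1,\dots,A_k$ be the maximal members properly contained in $A$, where $k=0$ is allowed. Put $U'=\bigcup_iU(A_i)$. Add the inequalities (2) for the $A_i$ and the terms $H(Z_v)$ for the remaining nodes of $A$. Conditioning and subadditivity give
$$\sum_{v\in A}H(Z_v)\ge\sum_i\Phi(A_i)+H(Z_A\mid X_{U'}).$$

Let $U''=\{n:A\in\mathcal A_n\}$, so that $U(A)=U'\cup U''$. The sets $U'$ and $U''$ are disjoint because each $\mathcal A_n$ consists of disjoint sets. By independence of the files,
$$H(Z_A\mid X_{U'})-H(Z_A\mid X_{U(A)})=|U''|-H(X_{U''}\mid Z_A,X_{U'})\ge\sum_{n\in U''}I(X_n;Z_A).$$
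This proves (2). Taking $A=\mathcal V$ proves the lemma. ∎

**Lemma 3.** (a) Start from $x=0$ and process the sets in order of increasing size. At $A$, add $\delta(A)=(a(A)-x(A))^+$ to a cheapest node of $A$. All the constraints then hold. If $a\equiv1$, a unit is added only when $x(A)=0$, so $x$ is $\{0,1\}$-valued.

Put $w(A)=\sum_{A'\subseteq A}\delta(A')$. With $A_i$ as above,
$$w(A)=\max\Big\{a(A),\sum_iw(A_i)\Big\}.$$
By induction, $w(A)$ is the sum of $a$ over some disjoint members contained in $A$. The increment for $A$ lands in $S_t$ exactly when $A\subseteq S_t$. Hence $x(S_t)$ is the sum of $w(A)$ over the maximal members contained in $S_t$, which has the required form.

(b) We use systematic sampling. Order the nodes so that every member of $\mathcal H$ is consecutive. In this order, give the nodes adjacent half-open intervals of lengths $x_v$. Select the nodes whose intervals meet $\omega+\mathbb Z$, where $\omega$ is uniform on $[0,1)$.

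Node $v$ is selected with probability at most $x_v$. A member $A$ is missed with probability $(1-x(A))^+$. Finally, add node $0$ at no cost. ∎

**Lemma 4.** We build successively coarser partitions $\mathcal P_i$ of $\mathcal V$ whose blocks have diameter at most $4r_i$. While $r_i$ is below the minimum distance, use singletons. The claim is trivial for those $i$.

Given $\mathcal P_{i-1}$, let $A(u)$ be the union of its blocks that meet $\mathcal B(u,r_i)$. The diameter of $A(u)$ is at most $2r_i+8r_{i-1}=4r_i$. Scan the nodes in order of increasing $m(\mathcal B(u,r_i))$. Accept $A(u)$ if it is disjoint from the sets already accepted in this scan. The accepted sets and the untouched blocks form $\mathcal P_i$. Let $\mathcal H$ consist of all blocks of all the partitions.

For any $u$, the set $A(u)$ shares a block of $\mathcal P_{i-1}$ with an accepted set $A(v)$, where $v$ is $u$ or an earlier node. That block meets $\mathcal B(u,r_i)$, so $A(v)\subseteq\mathcal B(u,5r_i)$. Moreover,
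$$m(A(v))\le m(\mathcal B(v,r_i))\le m(\mathcal B(u,r_i)).\qquad∎$$

## Appendix C: Proofs of Theorems 1 and 2

Fix the prices, and take $\theta$ uniform on $[0,1)$. Since $5r_{i+1}-5r_i=15r_i$, every nonempty $F$ satisfies
$$d(u,F)\le15\sum_ir_i\,\mathbf 1\{F\cap\mathcal B(u,5r_i)=\emptyset\}.$$
For measurable $g\ge0$, a change of variables gives $\mathbb E\sum_ir_ig(r_i)=(\ln4)^{-1}\int_0^\infty g$. Also, $15/\ln4<11$. Hence, for weights $w_n\ge0$ and random sets $F_n$, the condition
$$\sum_nw_n\Pr\big(F_n\cap\mathcal B(u,5r_i)=\emptyset\mid\theta\big)\le g(r_i)\quad\text{for all }i,\theta$$
implies
$$\sum_nw_n\,\mathbb E\,d(u,F_n)\le11\int_0^\infty g(r)\,dr.\tag{3}$$

**Theorem 1.** Apply Lemma 4 to $m(S)=\sum_np_nh_n(S)$, obtaining $\mathcal H$. For each $n$, apply Lemma 3(a) with $a(A)=I(X_n;Z_A)$, obtaining $x_n$. Lemma 2 gives $\sum_nx_n(S_t)\le C(S_t)$ for every $t$. Integrating over $t$,
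$$\sum_n\mu\cdot x_n\le\mu\cdot\mathbf C.$$

Round $x_n$ to $F_n$ by Lemma 3(b). For every $A\in\mathcal H$,
$$\sum_np_n\Pr(F_n\cap A=\emptyset\mid\theta)\le m(A).$$
By Lemma 4, (3) applies with $w_n=p_n$ and $g(r)=m(\mathcal B(u,r))$. Therefore
$$\sum_np_n\,\mathbb E\,d(u,F_n)\le11\sum_np_nc_n(u).$$
Multiplying by $\lambda_u$ and summing gives $V_U\le\mu\cdot\mathbf C+11Q$. Lemma 1 gives the bound on the loads. The bound on $\tau_U$ follows because $T$ is monotone and homogeneous. ∎

**Theorem 2.** Define groups of files by $\mathcal N_0=\{1\}$ and
$$\mathcal N_b=\{2^{b-1}+1,\dots,2^b\},\qquad1\le b\le\log_2N.$$
Let $\bar h_b$ be the average of $h_n$ over $\mathcal N_b$. Let $k(S)$ be the largest $b$ with $\bar h_b(S)\le1/2$, or $-1$ if there is none. Apply Lemma 4 to $m=-k$.

For each $b$, apply Lemma 3(a) with $a\equiv1$ to $\{A\in\mathcal H:k(A)=b\}$. This gives a set $E_b$ of nodes that meets all these members. Moreover, $S_t$ contains $|E_b\cap S_t|$ disjoint members of this kind. Use them as $\mathcal A_n$ for every $n\in\mathcal N_b$. Lemma 2 yields
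$$\sum_b\tfrac12|\mathcal N_b|\,|E_b\cap S_t|\le C(S_t),\qquad\text{so}\qquad\sum_b|\mathcal N_b|\,\mu(E_b)\le2\,\mu\cdot\mathbf C.$$

Let the nodes of $E_b$ store all files with $n\le2^{b+1}$. That is,
$$F_n=\{0\}\cup\bigcup_{b:\,2^{b+1}\ge n}E_b.$$
These sets are nested. Since $2^{b+1}\le4|\mathcal N_b|$, we have $\sum_n\mu(F_n)\le8\,\mu\cdot\mathbf C$.

Let $b(n)$ be the smallest $b\ge0$ with $2^{b+1}\ge n$. The group $\mathcal N_{b(n)}$ exists, and its files have indices at most $n$. At most $2|\mathcal N_b|$ files have $b(n)=b$. By the identical ranking, for all $u$ and $S$,
$$\sum_nq_{u,n}\bar h_{b(n)}(S)\le2\sum_nq_{u,n}h_n(S).$$

Suppose $\bar h_{b(n)}(\mathcal B(u,r_i))\le1/2$. Lemma 4 then gives $A\subseteq\mathcal B(u,5r_i)$ with $k(A)\ge b(n)$, and this $A$ meets $E_{k(A)}\subseteq F_n$. Hence, in all cases,
$$\mathbf 1\{F_n\cap\mathcal B(u,5r_i)=\emptyset\}\le2\bar h_{b(n)}(\mathcal B(u,r_i)).$$
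So (3) applies with $w_n=q_{u,n}$ and $g(r)=4\sum_nq_{u,n}h_n(\mathcal B(u,r))$. This gives $V_P\le8\,\mu\cdot\mathbf C+44Q$, and Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3(a)

We build a random laminar family around centers of which only $2J$ compete near any node at any scale. We then show that these centers suffice for all the files.

Fix the prices and put $\beta=3(1+\ln(2J))$. Define
$$\eta=\begin{cases}1/(2\beta),&\alpha<64,\\ \min\{1/20,\ \ln(\alpha/8)/(4\beta)\},&\alpha\ge64.\end{cases}$$
In both cases $1/\eta=O(G(J,\alpha))$. For $k\in\mathbb Z$, let $\Delta_k=8^k$ and $s_k=\eta\Delta_{k-1}$.

**Step 1: Centers.** Define
$$M_{j,k}(v)=\sum_{n:\,c_n(v)>s_k}p_{j,n},$$
which is nonincreasing in $k$. Scan the nodes in order of increasing $M_{j,k}$. Keep a node if it is farther than $6\Delta_k$ from all nodes already kept. Call the resulting set $\mathcal Q_{j,k}$. Every $u$ then has a *leader* $v\in\mathcal Q_{j,k}$ with
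$$d(u,v)\le6\Delta_k,\qquad M_{j,k}(v)\le M_{j,k}(u).$$

Let $P_k=\bigcup_j(\mathcal Q_{j,k}\cup\mathcal Q_{j,k+1})$. A ball of radius $3\Delta_k$ contains at most $2J$ points of $P_k$. Say that $v$ is *covered at level $k$* if $d(v,P_k)\le\Delta_k$.

**Step 2: A random laminar family.** Independently for each $k$, choose $\sigma_k$ uniformly in $[\Delta_k,2\Delta_k]$, and order $P_k$ uniformly at random. Assign each node to the first center within distance $\sigma_k$. The nodes assigned to one center form a block, and the unassigned nodes form one more block. For large $k$ there is only one block.

Let $A_k(v)$ be the set of nodes that share a block with $v$ at every level $k'\ge k$. These sets form a laminar family. If $v$ is covered at level $k$, then $A_k(v)\subseteq\mathcal B(v,4\Delta_k)$. We claim that every $v$ satisfies
$$\Pr\big(\mathcal B(v,t)\not\subseteq A_k(v)\big)\le\beta t/\Delta_k\qquad(t\ge0),\tag{4}$$
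$$\Pr\big(\mathcal B(v,t)\subseteq A_k(v)\big)\ge\tfrac14e^{-2\beta t/\Delta_k}\qquad(0<t\le\Delta_k/10).\tag{5}$$

We may assume $t\le\Delta_k$, since otherwise (4) is trivial. At a level $k'\ge k$, write $\sigma=\sigma_{k'}$ and $\nu(r)=|P_{k'}\cap\mathcal B(v,r)|$. Call the level *bad* if $\nu(\sigma-t)=0<\nu(\sigma+t)$. This has probability at most $2t/\Delta_{k'}$.

Put $f(r)=\ln\max\{1,\nu(r)\}$ and $Y_{k'}=f(\sigma+t)-f(\sigma-t)\ge0$. Then
$$\mathbb EY_{k'}\le\frac1{\Delta_{k'}}\int_{2\Delta_{k'}-t}^{2\Delta_{k'}+t}f(r)\,dr\le\frac{2t\ln(2J)}{\Delta_{k'}}.$$

If $\nu(\sigma+t)=0$, all of $\mathcal B(v,t)$ is unassigned. Otherwise, this ball lies in one block whenever the first center within distance $\sigma+t$ of $v$ is within distance $\sigma-t$. So, given $\sigma$, a level that is not bad keeps the ball whole with probability at least $e^{-Y_{k'}}$. With $Y=\sum_{k'\ge k}Y_{k'}$,
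$$\Pr\big(\mathcal B(v,t)\subseteq A_k(v)\big)\ge\mathbb E\big[e^{-Y}\mathbf 1\{\text{no bad level}\}\big].$$

Summing over the levels,
$$\Pr(\text{some bad level})\le\frac{16t}{7\Delta_k},\qquad\mathbb EY\le\frac{16t\ln(2J)}{7\Delta_k}.$$
Now $e^{-Y}\ge1-Y$ gives (4). If $t\le\Delta_k/10$, a bad level occurs with probability less than $1/4$. Markov's inequality gives $\Pr(Y>2\beta t/\Delta_k)\le1/2$. Together these prove (5).

**Step 3: Anchors.** Fix a lowest level $k_0$. Consider a triple $(j,i,v)$ with $i\ge k_0$ and $v\in\mathcal Q_{j,i}$. The node $v$ is covered at levels $i-1$ and $i$. Let $k>i$ be the first level at which it is not covered, if there is one. In that case, let $v'$ be its leader in $\mathcal Q_{j,k}$. Then
$$\Delta_k<d(v,v')\le6\Delta_k,\qquad M_{j,k}(v')\le M_{j,k}(v)\le M_{j,i}(v).\tag{6}$$

The triple *protects* file $n$ if $c_n(v)\le s_i$ and, when $k$ exists, $c_n(v')\le s_k$. For each protected file $n$, declare $(v,i)$ an *anchor* of $n$. When $k$ exists, declare $(v',k)$ an anchor of $n$ too. By (6),
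$$\sum_{n\text{ not protected by }(j,i,v)}p_{j,n}\le2M_{j,i}(v).\tag{7}$$

Fix $n$ and scan its anchors in order of increasing level. *Select* $(v,i)$ if $v$ is farther than $\Delta_i$ from all nodes already selected. Every anchor $(v,i)$ is then within $\Delta_i$ of a selected anchor of level at most $i$.

Suppose at least two anchors are selected. For a selected $(v,i)$, let $D(v)$ be the distance to the nearest other selected node. Then $D(v)>\Delta_i$. Define the integer $\kappa=\kappa(v)$ by
$$8\Delta_\kappa<D(v)\le64\Delta_\kappa,$$
so that $\kappa\ge i-1$. The key fact is that *every selected node is covered at its level $\kappa$*. There are two cases, depending on how its anchor arose.

- The anchor is $(v,i)$ for a triple $(j,i,v)$. If $k$ does not exist, $v$ is covered at all levels from $i-1$ on. Otherwise, some selected node lies within $\Delta_k$ of $v'$. By (6), that node differs from $v$, and $D(v)\le7\Delta_k$. Hence $i-1\le\kappa\le k-1$, and $v$ is covered at all these levels.
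- The anchor is $(v',k)$. Some selected node lies within $\Delta_i<\Delta_k$ of $v$. By (6), that node differs from $v'$, and $D(v')\le7\Delta_k$. Hence $\kappa(v')=k-1$, and $v'\in\mathcal Q_{j,k}\subseteq P_{k-1}$.

Call $\mathcal B(v,4\Delta_\kappa)$ the *territory* of the selected node $v$. It contains $A_{n,v}:=A_\kappa(v)$. The territories of file $n$ are disjoint, because $4\Delta_\kappa<D(v)/2$. If only one anchor is selected, let both its territory and $A_{n,v}$ be $\mathcal V$.

**Step 4: A fractional placement.** For each $n$, consider the balls that are centered at a selected node and contained in its territory. They form a laminar family. Apply Lemma 3(a) to this family with
$$a(\mathcal B(v,r))=\mathbb E\,I\big(X_n;Z_{\mathcal B(v,r)\cap A_{n,v}}\big),$$
where the expectation is over Step 2. Call the result $x_n$.

A disjoint subfamily has at most one ball for each $v$. So Lemma 2, applied to each outcome of Step 2, gives
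$$\sum_nx_n(S_t)\le\mathbb E\sum_n\sum_{v\text{ selected for }n}I\big(X_n;Z_{A_{n,v}\cap S_t}\big)\le C(S_t).$$

If $\alpha\ge64$, multiply every $x_n$ by $\alpha$. In both cases, add one unit at node $0$. Then $\sum_n\mu\cdot x_n\le\alpha\,\mu\cdot\mathbf C$. Define
$$\varphi_n(u)=\int_0^\infty\big(1-x_n(\mathcal B(u,r))\big)^+dr.$$
The triangle inequality gives $\varphi_n(u)\le d(u,v)+\varphi_n(v)$. We show that
$$\varphi_n(v)\le7\Delta_i\quad\text{for every selected anchor }(v,i)\text{ of }n.\tag{8}$$

If it is the only selected anchor, then $\varphi_n(v)\le c_n(v)\le s_i$, and (8) holds. Otherwise, write $A=A_{n,v}$.

*Case $\alpha\ge64$.* Put $t=2s_i\le2\eta\Delta_\kappa$. Since $c_n(v)\le s_i$, we have $h_n(\mathcal B(v,t))\le1/2$. By (5), $\mathcal B(v,t)\subseteq A$ with probability at least $\frac14e^{-4\beta\eta}\ge2/\alpha$. Thus $a(\mathcal B(v,t))\ge1/\alpha$, and $x_n(\mathcal B(v,t))\ge1$. Hence $\varphi_n(v)\le t$, which proves (8).

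*Case $\alpha<64$.* Let $\zeta=d(v,\mathcal V\setminus A)\in(0,\infty]$, and let
$$\psi(t)=h_n(\{w:d(v,w)<t\}).$$
The function $\psi$ is nonincreasing and has integral $c_n(v)$. Let $t_z$ be the length of the interval $\{t>0:\psi(t)>z\}$. By (4),
$$\mathbb E\psi(\zeta)\le\int_0^1\Pr(\zeta\le t_z)\,dz\le\frac\beta{\Delta_\kappa}\int_0^1t_z\,dz=\frac{\beta c_n(v)}{\Delta_\kappa}=:\epsilon.$$
Since $\kappa\ge i-1$, we have $\epsilon\le\beta\eta=1/2$.

The set $\mathcal B(v,r)\cap A$ contains either $\mathcal B(v,r)$ or the open ball of radius $\zeta$. When $r\ge4\Delta_\kappa$, it equals $A$ and so contains the latter. Consequently,
$$1-x_n(\mathcal B(v,r))\le h_n(\mathcal B(v,r))+\epsilon\quad\text{for all }r\ge0,$$
and every territory has mass at least $1/2$.

The nearest other selected node $w$ has $D(w)\le D(v)$. So the disjoint territories of $v$ and $w$ both lie within $\frac32D(v)\le96\Delta_\kappa$ of $v$. Together they have mass at least $1$. Therefore
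$$\varphi_n(v)\le c_n(v)+96\Delta_\kappa\epsilon\le97\beta s_i=\tfrac{97}{16}\Delta_i,$$
which proves (8).

**Step 5: The total cost.** Fix $u$, $j$ and $i\ge k_0$, and let $v$ be the leader of $u$ in $\mathcal Q_{j,i}$. If $(j,i,v)$ protects $n$, then a selected anchor of level at most $i$ lies within $7\Delta_i$ of $u$. So $\varphi_n(u)\le14\Delta_i$ by (8). By (7),
$$\sum_{n:\,\varphi_n(u)>14\Delta_i}p_{j,n}\le2M_{j,i}(u).$$

Since $14(\Delta_{i+1}-\Delta_i)=98\Delta_i$, it follows that
$$\sum_np_{j,n}\varphi_n(u)\le14\Delta_{k_0}+196\sum_{i\ge k_0}\Delta_iM_{j,i}(u)\le14\Delta_{k_0}+\frac{1792}\eta\sum_np_{j,n}c_n(u).$$
The last step uses $\Delta_i=8s_i/\eta$ and $\sum_{i:\,s_i<c}s_i\le8c/7$.

For each $n$, apply Lemma 4 to $m(S)=(1-x_n(S))^+$, and then apply Lemma 3(b). By (3), the resulting set satisfies
$$\mathbb E\mu(F_n)\le\mu\cdot x_n,\qquad\mathbb E\,d(u,F_n)\le11\varphi_n(u).$$
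Summing with the weights $\lambda_{u,j}$ gives
$$V_U\le\alpha\,\mu\cdot\mathbf C+\frac{19712}\eta\,Q+154\,\Delta_{k_0}\sum_{u,j}\lambda_{u,j}.$$
Only the last term depends on $k_0$. Let $k_0\to-\infty$ and apply Lemma 1. ∎

## Appendix E: Proof of Theorem 3(b)

A single user without a cache, linked to the macro BS, gives ratio $1$. Put
$$D=\lceil4\alpha\rceil\le(2\alpha)^3,\qquad g=\lfloor\ln J/\ln D\rfloor.$$
It suffices to obtain ratio $(g-1)/4$ when $g\ge3$.

Erdős and Sachs [16] proved that, for $D,g\ge3$, there is a $D$-regular graph $\Gamma$ of girth at least $g$ with at most $4\sum_{t=1}^{g-2}(D-1)^t$ vertices. This number is at most $D^g\le J$.

**The network.** The files are indexed by the edges of $\Gamma$. The picos are the pairs $(a,z)$, where $a$ is a vertex of $\Gamma$ and $z\in\{0,1\}^{E(\Gamma)}$. Let $L$ be their number. For each edge $n=ab$ and each $z$, join $(a,z)$ to $(b,z\oplus\mathbf 1_n)$ by an *$n$-link*. Also join the macro BS to every pico.

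Let $T(\mathbf y)=\pi\cdot\mathbf y$, with $\pi_e=1$ between picos and $\pi_e=g$ on macro links. Every pico has cache size $1$. Pico $(a,z)$ requests each of the $D$ files incident to $a$ at rate $1$. There are thus at most $J$ profiles.

**The code.** Store $\bigoplus_nz_nX_n$ at $(a,z)$. The caches at the two ends of an $n$-link sum to $X_n$. So each request costs one transmission, and $\tau^*(\mathbf C)\le LD$.

**Distinct $n$-links are at distance at least $g-1$.** Suppose not, and take a shortest path between a closest pair of distinct $n$-links. It has length at most $g-2$, avoids the macro BS, and uses no $n$-link. Its projection to $\Gamma$ is a walk that avoids the edge $n=ab$ and has both ends in $\{a,b\}$.

If the ends differ, the walk and $n$ together contain a cycle shorter than $g$, which is impossible. If the ends agree, the edges used an odd number of times form a subgraph with even degrees and fewer than $g$ edges. This subgraph must be empty. So $z$ is unchanged, and the path starts and ends at the same pico. This is also impossible, since a pico has at most one $n$-link.

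**The lower bound.** Consider caches of size $\alpha$ that store each file uncoded or coded separately. Let $x_n(v)$ be the space that pico $v$ gives to file $n$. For an $n$-link $e$, let $U_e$ be the set of nodes at distance less than $R=(g-1)/2$ from an end of $e$. For fixed $n$, these sets are disjoint and exclude the macro BS.

The caches in $U_e$ leave at least $1-x_n(U_e)$ of file $n$ undetermined. By the argument for Lemma 1(a), a request for $n$ at either end of $e$ costs at least $R(1-x_n(U_e))$. There are two requests for each of the $LD/2$ links between picos, and the total pico storage is at most $\alpha L$. Hence
$$T(\mathbf y)\ge R\,(LD-2\alpha L)\ge\frac{g-1}4\,LD\ge\frac{g-1}4\,\tau^*(\mathbf C).$$
Finally, $\tau^*(\mathbf C)>0$, because each pico requests $D>1$ files and has room for only one. ∎
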